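# Identifying Linear Cyclic Causal Models with Latent Variables: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Which experiments are needed to determine a linear causal system with feedback and hidden confounding? Hyttinen, Eberhardt and Hoyer (2012a) showed that two combinatorial conditions, the pair condition and the covariance condition, are together necessary and sufficient. We give a short, self-contained proof of their theorem, valid for every weakly stable model. An experiment reveals the linear span of the structural equations that it leaves intact. Intersecting these spans proves sufficiency, and adding a multiple of one equation to another shows that the pair condition is necessary. The argument also gives the exact rank of the linear system solved by their learning algorithm.

**Keywords:** causality, identifiability, randomized experiments, structural equation models, latent variables, cycles

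## 1. Introduction

Randomizing a variable separates its effects from its causes. When a system contains feedback loops and unmeasured common causes, however, one experiment reveals only part of its structure. It is then important to know which combinations of experiments reveal all of it.

For linear models, Eberhardt et al. (2010) approached this question through constraints on total effects, and Hyttinen et al. (2010) through constraints on direct effects. The full answer is Corollary 16 of Hyttinen et al. (2012a), a paper we call HEH. A model is identified exactly when each variable is randomized in some experiment that leaves any given other variable alone, and any two variables are left alone together in some experiment. Hyttinen et al. (2012b) treat overlapping sets of measured variables, with a stronger stability assumption and worst-case necessity. Later studies of the associated estimator take the uniqueness result from HEH (Hütter and Rigollet, 2019; Lorbeer and Küpper, 2024).

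We know of no earlier proof of the full theorem that is simpler than the one in HEH. That proof computes the effects in experiments whose intervention sets are unions or intersections of those performed. It needs lemmas on marginalization and self-loops, a recursion for experimental effects, a block factorization to establish invertibility, and two perturbation lemmas. These occupy six appendices (D–I).

Here we replace those steps with two lemmas of a few lines each. The first expands a vector in a basis, and the second performs a row operation. The saving comes from describing an experiment by a subspace instead of a matrix of effects. Each of these subspaces is spanned by part of one common basis, so intersecting them takes no calculation.

The ingredients have precedents. Asking which linear combinations of structural equations could pass for a given equation is the classical approach to identification in econometrics (Koopmans, 1949; Fisher, 1966). Our orthogonality conditions are those of instrumental variables (see, e.g., Hausman and Taylor, 1983), and in coordinates they are the constraints used by the algorithm of HEH. Intersections of subspaces across environments also occur in causal representation learning (Lee et al., 2026). Our indistinguishable models are those of HEH, reparametrized, and we treat the covariance condition as they do. Our contribution is the short derivation of both directions of the pair condition. It uses no result from these works.

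Section 2 fixes the model. Section 3 proves the theorem, with the two lemmas verified in Appendices A and B. The remaining material is not needed for that proof: Section 4 draws consequences for learning, Section 5 varies the assumptions, and Section 6 concludes.

## 2. Model

We recall the model (Section 2.1) and its behavior under intervention (Section 2.2). The assumptions and terminology are those of HEH.

### 2.1 Linear Cyclic Model with Latent Variables

The observed variables $x_1,\dots,x_n$, indexed by $\mathcal V=\{1,\dots,n\}$, obey a linear structural equation model (Bollen, 1989),

$$\mathbf x:=\mathbf B\mathbf x+\mathbf e. \tag{1}$$

The entry $b_{ui}$ of $\mathbf B$ is the direct effect of $x_i$ on $x_u$, and cycles are allowed. The disturbance vector $\mathbf e$ has mean zero and covariance matrix $\boldsymbol\Sigma_{\mathbf e}=(\sigma_{uw})$, whose off-diagonal entries account for latent confounders.

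**Definition 1 (Canonical Model)** *A canonical model is a pair $(\mathbf B,\boldsymbol\Sigma_{\mathbf e})$ of real $(n\times n)$-matrices, where $\mathbf B$ has zero diagonal and $\boldsymbol\Sigma_{\mathbf e}$ is symmetric and positive definite.*

Let $\mathbf a_1,\dots,\mathbf a_n$ be the rows of $\mathbf A=\mathbf I-\mathbf B$. The $u$th entry of $\mathbf a_u$ is 1, and the equation for $x_u$ reads

$$\mathbf a_u\mathbf x=e_u. \tag{2}$$

### 2.2 Experiments

A surgical intervention discards the equations of the intervened variables and retains the others (Pearl, 2000).

**Definition 2 (Canonical Experiment)** *An experiment $\mathcal E_k=(\mathcal J_k,\mathcal U_k)$ splits $\mathcal V$ into an intervened set $\mathcal J_k$ and its complement $\mathcal U_k$, either of which may be empty. In the experiment, $\mathbf x$ solves*

$$x_i=c_i\quad(i\in\mathcal J_k),\qquad\quad \mathbf a_u\mathbf x=e_u\quad(u\in\mathcal U_k). \tag{3}$$

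*The experiment is canonical if the vector $\mathbf c=(c_i)_{i\in\mathcal J_k}$ has mean zero, has identity covariance matrix, and is uncorrelated with $\mathbf e$.*

Let $\mathbf M_k$ be the coefficient matrix of Equation 3. Its rows are the unit vectors $\boldsymbol\epsilon_i$ for $i\in\mathcal J_k$ and the vectors $\mathbf a_u$ for $u\in\mathcal U_k$. (HEH write it as $\mathbf I-\mathbf U_k\mathbf B$.)

**Definition 3 (Weak Stability)** *A model is weakly stable if $\mathbf M_k$ is invertible for each of the $2^n$ possible experiments.*

Taking $\mathcal J_k=\emptyset$ shows that $\mathbf a_1,\dots,\mathbf a_n$ then form a basis of $\mathbb R^n$. Until Section 5, all models are canonical and weakly stable, and all experiments are canonical. Equation 3 thus has a unique solution. With the intervened variables listed first, its covariance matrix is

$$\mathbf C^k_{\mathbf x}=\mathbf M_k^{-1}\begin{bmatrix}\mathbf I&\mathbf 0\\ \mathbf 0&(\boldsymbol\Sigma_{\mathbf e})_{\mathcal U_k\mathcal U_k}\end{bmatrix}\mathbf M_k^{-T}, \tag{4}$$

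where subscripted sets select rows and columns.

## 3. Identifiability

Fix a set of experiments $\{\mathcal E_k\}_{k=1,\dots,K}$. We state the goal and the two conditions of HEH, and then show that the conditions are sufficient (Section 3.1) and necessary (Section 3.2).

**Definition 4 (Identifiability)** *Two models are indistinguishable if they yield the same $\mathbf C^k_{\mathbf x}$ for $k=1,\dots,K$. A parameter of a given model is identified if it has the same value in all models indistinguishable from that one.*

**Definition 5 (Pair Condition)** *The pair condition holds for an ordered pair $(i,u)$, $i\ne u$, if $i\in\mathcal J_k$ and $u\in\mathcal U_k$ for some $k$.*

**Definition 6 (Covariance Condition)** *The covariance condition holds for $\{u,w\}$, where $u=w$ is allowed, if $u,w\in\mathcal U_k$ for some $k$.*

### 3.1 Sufficiency

Consider three variables and two experiments, one intervening on $x_1$ and the other on $x_2$. The first retains the rows $\mathbf a_2,\mathbf a_3$, and the second retains $\mathbf a_1,\mathbf a_3$. If each experiment revealed the plane spanned by its retained rows, we could intersect the two planes to find the line through $\mathbf a_3$.

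Each experiment does reveal this span. Collect the row vectors $\mathbf v$ for which $\mathbf v\mathbf x$ is uncorrelated with all intervened variables:

$$\mathcal R_k=\{\mathbf v\in\mathbb R^n:\ (\mathbf v\mathbf C^k_{\mathbf x})_i=0\ \text{ for all } i\in\mathcal J_k\}. \tag{5}$$

**Lemma 7 (Retained Equations)** *In every experiment, $\mathcal R_k=\operatorname{span}\{\mathbf a_u:u\in\mathcal U_k\}$.*

**Proof** See Appendix A.

Fix $u$, and let $\mathcal S_u$ consist of $u$ and all $i$ for which the pair condition fails for $(i,u)$. Equivalently, $\mathcal S_u$ is the intersection of those sets $\mathcal U_k$ that contain $u$. (An intersection with no terms is the whole set or space.)

Every vector has a unique expansion in the basis $\mathbf a_1,\dots,\mathbf a_n$. By Lemma 7, it lies in $\mathcal R_k$ exactly when its coefficients vanish outside $\mathcal U_k$. Therefore

$$\bigcap_{k:\,u\in\mathcal U_k}\mathcal R_k=\operatorname{span}\{\mathbf a_j:j\in\mathcal S_u\}. \tag{6}$$

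If the pair condition holds for all ordered pairs, then $\mathcal S_u=\{u\}$. The intersection is then the line through $\mathbf a_u$, and $\mathbf a_u$ is its only point with $u$th entry 1. The left side of Equation 6 is computed from the matrices $\mathbf C^k_{\mathbf x}$ alone, so indistinguishable models have the same $\mathbf a_u$. As $u$ was arbitrary, $\mathbf B$ is identified.

Once $\mathbf B$ is known, any experiment with $u,w\in\mathcal U_k$ gives

$$\sigma_{uw}=\operatorname{cov}(\mathbf a_u\mathbf x,\mathbf a_w\mathbf x)=\mathbf a_u\mathbf C^k_{\mathbf x}\mathbf a_w^T. \tag{7}$$

This proves the first half of the result.

**Theorem 8 (Sufficiency)** *If the pair condition holds for all ordered pairs, then $\mathbf B$ is identified. If the covariance condition also holds for all unordered pairs, then $\boldsymbol\Sigma_{\mathbf e}$ is identified too.*

### 3.2 Necessity

In the three-variable example, the pair condition fails for $(3,1)$: the equation for $x_1$ is never retained without the equation for $x_3$. Adding a multiple of the latter to the former therefore changes the solution in neither experiment.

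In general, for $i\neq u$, replace the equation for $x_u$ by $\tilde{\mathbf a}_u\mathbf x=\tilde e_u$, where

$$\tilde{\mathbf a}_u=(1+\delta b_{iu})\,\mathbf a_u+\delta\,\mathbf a_i,\qquad \tilde e_u=(1+\delta b_{iu})\,e_u+\delta\,e_i, \tag{8}$$

and keep all other equations. The factor $1+\delta b_{iu}$ keeps the coefficient of $x_u$ equal to 1. Write the new system as $\mathbf x:=\tilde{\mathbf B}\mathbf x+\tilde{\mathbf e}$, and let $\tilde{\boldsymbol\Sigma}_{\mathbf e}=\operatorname{cov}(\tilde{\mathbf e})$. (This is the model of Lemmas 13 and 14 of HEH, with their parameter set to $-\delta(1-b_{iu}b_{ui})$.)

**Lemma 9 (Row Operation)** *Suppose the pair condition fails for $(i,u)$. For all sufficiently small $\delta\ne0$, the pair $(\tilde{\mathbf B},\tilde{\boldsymbol\Sigma}_{\mathbf e})$ is a weakly stable canonical model with $\tilde{\mathbf B}\ne\mathbf B$. It produces the same $\mathbf x$ as the original model in each of the $K$ experiments.*

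**Proof** See Appendix B.

So if the pair condition fails for any pair, $\mathbf B$ is not identified.

Suppose next that the covariance condition fails for $\{u,w\}$. Then $\sigma_{uw}$ does not occur in Equation 4 for any $k$. A small change to $\sigma_{uw}=\sigma_{wu}$ keeps $\boldsymbol\Sigma_{\mathbf e}$ positive definite, and so gives a different, indistinguishable model. Both constructions start from an arbitrary model, so we have the following.

**Theorem 10 (Necessity)** *Whatever the true model, $\mathbf B$ is not identified if the pair condition fails for some ordered pair, and $\boldsymbol\Sigma_{\mathbf e}$ is not identified if the covariance condition fails for some unordered pair.*

Theorems 8 and 10 together give Theorems 12 and 15 of HEH and their main result, Corollary 16.

**Corollary 11 (Model Identifiability)** *For every weakly stable canonical model and every set of canonical experiments, $\mathbf B$ is identified if and only if the pair condition holds for all ordered pairs. The whole model $(\mathbf B,\boldsymbol\Sigma_{\mathbf e})$ is identified if and only if the pair condition holds for all ordered pairs and the covariance condition holds for all unordered pairs.*

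## 4. Learning Method

Equation 6 holds for any set of experiments. It therefore also describes what the LLC algorithm of HEH can recover from exact covariance matrices.

### 4.1 LLC Algorithm

For each $k$, each $i\in\mathcal J_k$ and each $u\in\mathcal U_k$, the algorithm imposes on the unknown direct effects the constraint

$$(\mathbf C^k_{\mathbf x})_{ui}=b_{ui}+\sum_{j\in\mathcal U_k\setminus\{u\}}b_{uj}\,(\mathbf C^k_{\mathbf x})_{ji}. \tag{9}$$

Since $(\mathbf C^k_{\mathbf x})_{\mathcal J_k\mathcal J_k}=\mathbf I$, these constraints say precisely that the unknown $u$th row of $\mathbf I-\mathbf B$ lies in the intersection in Equation 6.

Fix $u$. In terms of the true model, this intersection has a basis consisting of $\mathbf a_u$ and the vectors $\mathbf d_i=\mathbf a_i+b_{iu}\mathbf a_u$ for $i\in\mathcal S_u\setminus\{u\}$. Each $\mathbf d_i$ has $u$th entry zero, so the solutions with $u$th entry 1 form the affine space

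$$\mathbf a_u+\operatorname{span}\{\mathbf d_i:i\in\mathcal S_u\setminus\{u\}\}. \tag{10}$$

The constraints on the $n-1$ unknowns of this row thus have rank $n-|\mathcal S_u|$. Summing over $u$ gives a formula that contains the full-rank result of Appendix K of HEH.

**Theorem 12 (Rank)** *The rank of the system in Equation 9 equals the number of ordered pairs that satisfy the pair condition.*

### 4.2 Underdetermination

In any model indistinguishable from the true one, the $u$th row lies in the set in Equation 10. Conversely, Lemma 9 moves $\mathbf a_u$ to $\mathbf a_u+\delta\mathbf d_i$ without changing the data. Hence $b_{uj}$ is identified exactly when every $\mathbf d_i$ has $j$th entry zero.

For $j\notin\{i,u\}$, that entry is $-(b_{ij}+b_{iu}b_{uj})$. For $j=i$, it is $1-b_{iu}b_{ui}$. This is the determinant of the system that retains only the equations for $x_i$ and $x_u$, so it is nonzero by weak stability. We obtain an explicit form of the null-space test in Section 4.2 of HEH.

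**Theorem 13 (Identified Coefficients)** *For $j\ne u$, the coefficient $b_{uj}$ is identified if and only if $j\notin\mathcal S_u$ and $b_{ij}+b_{iu}b_{uj}=0$ for all $i\in\mathcal S_u\setminus\{u\}$.*

## 5. Extensions

The intervened variables may be correlated with one another. The proof of Lemma 7 needs only that $\operatorname{cov}(\mathbf c)$ is invertible, so Corollary 11 holds with any fixed positive definite $\operatorname{cov}(\mathbf c)$ in place of $\mathbf I$ in Equation 4.

The two models of Lemma 9 agree sample by sample. If the joint distribution of the disturbances is otherwise unrestricted, the pair condition is therefore necessary even when the entire distribution of $\mathbf x$ is observed.

Finally, to interpret the data as equilibria, HEH suppose that the model arises from an asymptotically stable system, possibly with hidden variables and self-loops. Corollary 11 remains true when both the true model and its competitors are restricted to this class. Sufficiency passes to any subclass, and Appendix C checks that our perturbations stay within this one.

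## 6. Conclusion

We have proved the identifiability theorem of HEH from one description of a surgical experiment: it reveals the span of the equations it retains. An equation can be isolated when every other equation is discarded in some experiment that retains it. Otherwise some second equation always accompanies it, and can be mixed into it without changing the data. The pair condition separates these two cases.

## Appendix A. Proof of Lemma 7 (Retained Equations)

By weak stability, the rows of $\mathbf M_k$ form a basis. Expand an arbitrary row vector in this basis and apply Equation 3:

$$\mathbf v=\sum_{i\in\mathcal J_k}\alpha_i\boldsymbol\epsilon_i+\sum_{u\in\mathcal U_k}\beta_u\mathbf a_u,\qquad\text{so}\qquad \mathbf v\mathbf x=\sum_{i\in\mathcal J_k}\alpha_ic_i+\sum_{u\in\mathcal U_k}\beta_ue_u.$$

For $i\in\mathcal J_k$, Definition 2 gives $(\mathbf v\mathbf C^k_{\mathbf x})_i=\operatorname{cov}(\mathbf v\mathbf x,c_i)=\alpha_i$. Thus $\mathbf v\in\mathcal R_k$ if and only if all $\alpha_i$ vanish, that is, if and only if $\mathbf v\in\operatorname{span}\{\mathbf a_u:u\in\mathcal U_k\}$. ∎

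## Appendix B. Proof of Lemma 9 (Row Operation)

The $u$th entry of $\tilde{\mathbf a}_u$ is $(1+\delta b_{iu})-\delta b_{iu}=1$, so $\tilde{\mathbf B}$ has zero diagonal. Since $\mathbf a_i$ and $\mathbf a_u$ are linearly independent and $\delta\ne0$, we have $\tilde{\mathbf B}\ne\mathbf B$.

At $\delta=0$, the $2^n$ matrices of Definition 3 are invertible and $\tilde{\boldsymbol\Sigma}_{\mathbf e}$ is positive definite. By continuity, both properties persist for small $\delta$. As a linear function of $\mathbf e$, the vector $\tilde{\mathbf e}$ has mean zero and is uncorrelated with $\mathbf c$.

Now let $\mathbf x$ solve Equation 3 for the original model in $\mathcal E_k$. If $u\in\mathcal J_k$, the only altered equation is discarded. If $u\in\mathcal U_k$, then also $i\in\mathcal U_k$, because the pair condition fails for $(i,u)$. Then $\mathbf a_u\mathbf x=e_u$ and $\mathbf a_i\mathbf x=e_i$, so $\tilde{\mathbf a}_u\mathbf x=\tilde e_u$. In both cases $\mathbf x$ solves the new system, whose solution is unique by weak stability. ∎

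## Appendix C. Asymptotically Stable Generating Models

This appendix supports only the last paragraph of Section 5. Consider a system $\hat{\mathbf A}\hat{\mathbf x}=\hat{\mathbf e}$ on $\mathcal V\cup\mathcal H$, with $\mathcal H$ hidden, self-loops allowed, and $\operatorname{cov}(\hat{\mathbf e})$ positive definite. It is asymptotically stable if every principal submatrix of $\mathbf I-\hat{\mathbf A}$ has spectral radius below 1. This is an open condition, and it makes all principal minors of $\hat{\mathbf A}$ nonzero.

Eliminating the hidden variables and rescaling gives the canonical model

$$\mathbf A=\mathbf D^{-1}\big(\hat{\mathbf A}_{\mathcal V\mathcal V}-\hat{\mathbf A}_{\mathcal V\mathcal H}\hat{\mathbf A}_{\mathcal H\mathcal H}^{-1}\hat{\mathbf A}_{\mathcal H\mathcal V}\big),\qquad \mathbf e=\mathbf D^{-1}\big(\hat{\mathbf e}_{\mathcal V}-\hat{\mathbf A}_{\mathcal V\mathcal H}\hat{\mathbf A}_{\mathcal H\mathcal H}^{-1}\hat{\mathbf e}_{\mathcal H}\big).$$

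Here $\mathbf D$ is the diagonal part of the first bracket. Its diagonal entries are ratios of principal minors, so it is invertible.

Write Equation 8 as $\tilde{\mathbf A}=\mathbf G\mathbf A$ and $\tilde{\mathbf e}=\mathbf G\mathbf e$. In the larger system, multiply the block of equations indexed by $\mathcal V$ on the left by $\mathbf D\mathbf G\mathbf D^{-1}$. The two brackets become $\mathbf D\tilde{\mathbf A}$ and $\mathbf D\tilde{\mathbf e}$. Since $\tilde{\mathbf A}$ has unit diagonal, the new system reduces to the model of Lemma 9. It is asymptotically stable for small $\delta$, because $\mathbf G\to\mathbf I$ as $\delta\to0$.

Likewise, a small symmetric change $\boldsymbol\Delta$ in $\boldsymbol\Sigma_{\mathbf e}$ is produced by adding $\mathbf D\boldsymbol\Delta\mathbf D$ to the $\mathcal V\mathcal V$ block of $\operatorname{cov}(\hat{\mathbf e})$. This preserves positive definiteness and does not affect stability. ∎
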